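# Width-Averaged Fluctuations of Fixed-Rank Rolling-Covariance Projectors under an Arbitrary I.I.D. Null

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithms, the dimension at which sampling noise alone can destabilize rolling principal component analysis. The observations are i.i.d. from an arbitrary law on $\mathbb R^n$, with no eigengap, moment or smoothness assumption. We consider the mean squared change of the top-$r$ projector of the uncentered sample covariance between adjacent windows, averaged over widths from $W$ to $W+\sqrt W$. Pairs in which a tie leaves a projector undefined contribute zero. For $r=1$ and $3\le n\le W$, the worst case over all laws is of order $\sqrt{n/W}$, up to a factor $\log^4W$. For every fixed $r$, it tends to zero when $n\le W/(\log W)^{C_r}$ and stays bounded away from zero when $n$ is proportional to $W$. The upper bounds combine sign randomization with a count of eigenvalues that pass earlier positions of larger eigenvalues. The lower bound uses a bounded law with exponentially close sample eigenvalues, under which a principal component selects an order statistic.

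## 1 Status of the results

Every lemma, proposition, theorem and corollary below is proved, with standard tools cited where they are used. Section 4 lists what is left open. No proof depends on it.

The manuscript [1] obtains the adjacent-window rate $r/W^2$ for Gaussian data with an eigengap of order $n$. That rate serves as a noise level against which movement of the leading subspace is judged. The exchangeability and sign-randomization principles of [1] need only i.i.d. sampling. We ask how large the noise level can be when nothing more is known.

In §3.1 we bound projector increments by eigenvalue counts. These counts are estimated in §§3.2–3.5. The upper and lower bounds follow in §3.6 and are collected in Theorem 5.1. Earlier work is discussed in Remark 5.2.

## 2 Setup and assumptions

**Assumption 2.1** (Arbitrary static null). The vectors $X_s$ are i.i.d. with law $\mu$ on $\mathbb R^n$. The rank $r<n$ is fixed.

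Eigenvalues are listed in decreasing order. The top-$r$ projector $P(A)$ is defined when $\lambda_r(A)>\lambda_{r+1}(A)$. Put

$$\widehat P_t=P\Big(\frac1W\sum_{s=t-W+1}^tX_sX_s^\top\Big),\qquad \Delta_W(\mu)=\mathbb E\big[\|\widehat P_t-\widehat P_{t-1}\|_F^2\,;\ \text{both are defined}\big].$$

Let $\bar\Delta_W(\mu)$ be the average of $\Delta_k(\mu)$ over the integers $k\in[W,W+\sqrt W]$. Constants, including implied ones, may depend on $r$ but never on $\mu$, $n$ or $W$. We take $W$ sufficiently large.

Write $A_k=\sum_{s=1}^kX_sX_s^\top$ and $\lambda_j(k)=\lambda_j(A_k)$. Call $\mu$ *regular* if it has a density and bounded support. In that case, for $k\ge n$, the eigenvalues of $A_k$ are almost surely positive and simple, and they strictly interlace those of $A_{k+1}$. Set $d_k=\mathbb E\|P(A_{k+1})-P(A_k)\|_F^2$.

**Lemma 2.2** (Reduction). *For regular $\mu$ and $k\ge n$, $\Delta_{k+1}(\mu)\le2d_k$. An upper bound on $\bar\Delta_W$ valid for all regular laws is valid for all laws.*

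*Proof.* Given the shared observations, the two projectors are i.i.d. [1, Proposition 3.1]. Their mean squared distance is twice their conditional variance. That variance is at most the mean squared distance to the projector of the shared observations.

For general $\mu$, truncate $X_s$ at norm $1/h$ and add independent noise uniform on the ball of radius $h$. Let $h\to0$ and use continuity of $P$ and Fatou's lemma. □

In §§3.1–3.5, $\mu$ is regular.

A *block of size* $\theta$ is the matrix $\sum xx^\top$ over a Poisson process of intensity $\theta\mu$. A *sub-block* is obtained by independent thinning. Disjoint sub-blocks and their remainder are independent blocks. Blocks of sizes $w$ and $w+\tau$ have laws within $C\tau/\sqrt w$ in total variation.

**Lemma 2.3** (Decoupling). *Let $A$ be a block of size $\theta$. Let $\zeta$ be a tuple consisting of disjoint sub-blocks of $A$, of total size at most $w\le\theta$, and possibly further independent blocks. Let $\Theta\in\mathbb R^{Kn}$ be a function of $A$ and of randomness independent of $(A,\zeta)$. Let $f$ be the indicator of a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$. If $\zeta^*$ is a copy of $\zeta$ independent of everything else, then*

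$$|\mathbb Ef(\Theta,\zeta)-\mathbb Ef(\Theta,\zeta^*)|\le C_K\sqrt{nw/\theta}.$$

*Proof.* Disjoint thinnings and new independent blocks give $m=\lfloor\theta/w\rfloor$ i.i.d. tuples $\zeta_b$ such that each $(\Theta,\zeta_b)$ has the law of $(\Theta,\zeta)$. The difference is therefore at most

$$\mathbb E\sup_z\Big|\frac1m\sum_bf(z,\zeta_b)-\mathbb Ef(z,\zeta)\Big|.$$

The class $\{f(z,\cdot)\}$ has VC dimension $O_K(n)$ (Goldberg and Jerrum [2]), so this is $O_K(\sqrt{n/m})$ [3, §3]. □

## 3 Results and proofs

### 3.1 From projector increments to eigenvalue counts

Say that $j$ *overtakes* $i$ on $I=[k,l]$ if $\lambda_j(l)>\lambda_i(k)$. Let $N_I$ be the number of indices $j>r$ that overtake $r$ on $I$.

**Lemma 3.1** (Pathwise bound). *Let $a\ge n$, let $b-a$ be a power of two, and suppose $\lambda_i(b)\le2\lambda_i(a)$ for $i\le r$. Put $t=(1-1/W)\lambda_r(a)$ and $J=\#\{j:\lambda_j(b)>t\}$. Then*

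$$\sum_{k=a}^{b-1}\|P(A_{k+1})-P(A_k)\|_F^2\le2r^2\Big(J+\sum_IN_I+2\log(2W)\Big),$$

*where $I$ ranges over the dyadic subintervals of $[a,b]$.*

*Proof.* Consider one step, with eigenvalues $\lambda_i$ before it and $\lambda_i'$ after it. The principal angles $\phi_l$ between the two subspaces satisfy

$$\prod_{l\le r}\cos^2\phi_l=\prod_{i\le r<j}(1-c_{ij}),\qquad c_{ij}=\frac{(\lambda_i'-\lambda_i)(\lambda_j'-\lambda_j)}{(\lambda_i-\lambda_j)(\lambda_i'-\lambda_j')}\in[0,1].$$

This is the product formula for rank-one perturbations, a consequence of Cauchy's determinant (Gebert [4]). Hence the squared increment $2\sum_l\sin^2\phi_l$ is at most $2r\min(1,\sum c_{ij})$.

Suppose $j$ does not overtake $i$ on an interval. Then some level $z$ satisfies $p=\lambda_i-z\ge0$ and $q=z-\lambda_j\ge0$ throughout it. Since $p$ increases and $q$ decreases,

$$c_{ij}=\frac{(p'-p)(q-q')}{(p+q)(p'+q')}\le\frac{p'}{p'+q'}-\frac p{p+q}.$$

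So $c_{ij}$ sums to at most one over that interval. By interlacing, there is no overtaking on an interval of length one. Bisecting whenever $j$ overtakes $i$ therefore gives

$$\sum_kc_{ij}\le1+\#\{I:j\text{ overtakes }r\text{ on }I\}.$$

Use this bound for $r<j\le J$. For the remaining indices, interlacing gives

$$\sum_{j>J}c_{ij}\le(\lambda_i'-\lambda_i)\sum_{j>J}\Big(\frac1{\lambda_i-\lambda_j'}-\frac1{\lambda_i-\lambda_j}\Big)\le\frac{\lambda_i'-\lambda_i}{\lambda_i-t}.$$

As $\min(1,s)\le2\log(1+s)$, these terms, truncated at one, sum over $k$ to at most $2\log\frac{\lambda_i(b)-t}{\lambda_i(a)-t}\le2\log(2W)$. □

### 3.2 The number of nearly tied eigenvalues

**Lemma 3.2** (Square-root multiplicity). *Let $L_k=\#\{j:\lambda_j(k)>(1-1/W)\lambda_r(k)\}$. If $k>n$ and $W/2\le k\le2W$, then $\mathbb EL_k\le C\sqrt n$.*

*Proof.* Put $\delta=1/W$, $S=A_{k-1}$, $x=X_k$ and $y=X_{k+1}$. Given $S$, rescale so that $\lambda_r(S)=1$.

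Take the eigenvalues of $S+xx^\top$ with indices $r<j\le L_k$. By interlacing they lie in $[1-\delta,1]$. Write the projection of $x$ on their joint eigenspace as $a_xu_x$, where $a_x\ge0$ and $u_x$ is a unit vector (or zero if $a_x=0$). Define $a_y,u_y$ in the same way from $S+yy^\top$. The squared projections of all $k$ observations sum to the total of these eigenvalues. Exchangeability therefore gives

$$\mathbb Ea_x^2\ge\mathbb E(L_k-r)/(2k).\tag{1}$$

Let $\Gamma(x,y)=u_x^\top(I-S)u_y$. From $u_x^\top Su_x+a_x^2\le|u_x|^2$ we get $\Gamma(x,x)\ge a_x^2$, $a_x\le1$ and $|\Gamma|\le2$. Given $S$, the kernel $\Gamma$ is symmetric and has rank at most $n$. Comparing its trace with its Hilbert–Schmidt norm yields

$$(\mathbb Ea_x^2)^2\le n\,\mathbb E\Gamma(x,y)^2.\tag{2}$$

Let $Q=A_{k+1}-I$. It has at most $r+1$ positive eigenvalues. Using the eigenpairs of $A_{k+1}$, set $h_x=\sum_{i\le r+1}\langle v_i,x\rangle^2/\lambda_i$. These weights sum to $r+1$ over the sample, so $\mathbb Eh_x\le C/W$ and $\mathbb Eh_xh_y\le C/W^2$. We claim that

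$$\Gamma(x,y)^2\le C(h_x+\delta)(h_y+\delta).\tag{3}$$

With $b=\langle y,u_x\rangle$ we have $|Qu_x-by|\le\delta$. Let $\Pi$ project on the positive eigenspace of $Q$, and put $m=u_x^\top\Pi Qu_x$. Then $b^2-\delta\le u_x^\top Qu_x\le m$, and Cauchy–Schwarz gives

$$m\le|b|\,|\langle\Pi u_x,y\rangle|+\delta\le\sqrt{(m+\delta)h_y(1+m)}+\delta.$$

If $h_y\le1/2$, it follows that $b^2+u_x^\top|Q|u_x\le C(h_y+\delta)$. The same holds with $x$ and $y$ exchanged. Also

$$\Gamma(x,y)=a_yb+O(\delta)=u_y^\top Qu_x+O(\delta).$$

If both weights are at most $1/2$, the last expression gives (3) by Cauchy–Schwarz for $|Q|$. If $h_y\le1/2<h_x$, the middle expression gives it, and the opposite case is symmetric. If both exceed $1/2$, use $|\Gamma|\le2$.

Thus $\mathbb E\Gamma^2\le C/W^2$, and (1) and (2) finish the proof. □

### 3.3 Overtaking by many eigenvalues

**Lemma 3.3** (Inertia of a nearly balanced sum). *Let $Z_+$ be the sum of $xx^\top$ over a Poisson process on $\mathbb R^j$ with finite, boundedly supported intensity $\nu_+$. Independently, let $Z_-$ be the same sum over an independent thinning of a finite set, with mean measure $\nu_-$ of mass at most $M$, where $M\ge3$. Suppose that every set $\Omega=\{x:\langle u,x\rangle^2>s\}$ with $s>0$ satisfies*

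$$\nu_-(\Omega)\le\nu_+(\Omega)+\sqrt{\beta\,\nu_-(\Omega)},\qquad\text{where }\beta\le cj/\log^2M.$$

*Then $Z_+-Z_-$ has at least $cj$ nonnegative eigenvalues with probability at least $1-Ce^{-cj}$. Here $c,C>0$ are absolute constants.*

*Proof.* Add to $\nu_+$ a mass $2j$ spread uniformly on a sphere of small radius. We find $cj$ positive eigenvalues, with bounds independent of that radius, and then let the radius tend to zero. Small absolute constants $\vartheta,\kappa,c$ will be chosen in this order.

*Normalization.* We use a change of coordinates of the kind introduced by Maronna [5] and Lewis [6]. Let $\nu=\nu_++\nu_-$, and define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=\min(s,1)^2/s$. The added mass ensures that

$$\kappa\log\det R-\int\Psi(x^\top Rx)\,d\nu$$

attains its maximum over $R\succ0$. At a maximizer, replace $x$ by $R^{1/2}x$, which preserves inertia and the hypothesis. With $\bar x=x/\max(1,|x|)$, the first-order condition reads

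$$\int|\bar x|^2\bar x\bar x^\top d\nu=\kappa I,\qquad\text{so}\qquad\int|\bar x|^4d\nu=\kappa j.\tag{4}$$

*The mean.* Let $g$ be standard Gaussian and $Q$ an orthogonal projector. By (4), $\mathbb E_g\nu\{\langle Qg,x\rangle^2>s\}\le3\kappa j/s^2$ for $s\le1$. Let $f$ be nondecreasing, 2-Lipschitz and constant on $[1,\infty)$, with $f(0)=0$. Integrating the hypothesis in $s$ gives

$$\mathbb E_g\int f(\langle Qg,x\rangle^2)\,d(\nu_--\nu_+)\le2\int_0^1\sqrt{\beta\min(M,3\kappa j/s^2)}\,ds\le\vartheta\kappa j\tag{5}$$

when $c$ is small enough.

First take $Q=I$ and $f(s)=\min(s,1)^2$. The Gaussian average is comparable to $|\bar x|^4$, so (4) and (5) give $\int|\bar x|^4d\nu_+\ge c_1\kappa j$ with $c_1$ absolute.

Next take $f(s)=\min(s,\vartheta)$. The Gaussian average is at most $|Q\bar x|^2+\vartheta\mathbf 1_{|x|>1}$. Call $x$ *small* if $|x|^2\le\vartheta^3$. Since $(s-\vartheta)_+\le s^3/\vartheta^2$, the average is at least $|Qx|^2-15\vartheta|x|^4$ for small $x$. Therefore

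$$D=\int\bar x\bar x^\top d\nu_+-\int_{\rm small}xx^\top d\nu_-$$

satisfies $\operatorname{tr}QD\ge-17\vartheta\kappa j$ for every $Q$. Its negative part $D_-$ thus has trace at most $17\vartheta\kappa j$.

*The fluctuation.* By (4) and Chernoff's bound, with probability at least $1-e^{-cj}$ at most $2\kappa j/\vartheta^6$ points of $Z_-$ are not small. Condition on these points, and let $\Pi$ project on their orthogonal complement. Define the centered matrix

$$\Xi=\Pi\Big(\sum_{Z_+}\bar x\bar x^\top-\sum_{Z_-,\,\rm small}xx^\top-D\Big)\Pi.$$

Then $\Pi(Z_+-Z_-)\Pi\succeq Y:=\Xi-\Pi D_-\Pi$. Taking $\kappa=c_1\vartheta^6/8$, we obtain from (4)

$$\kappa j\ge\mathbb E\operatorname{tr}\Xi^2\ge\int|\Pi\bar x|^4d\nu_+\ge c_1\kappa j-2\kappa\operatorname{rank}(I-\Pi)\ge c_1\kappa j/2.$$

Expanding the fourth moment before compression by $\Pi$ gives $\mathbb E\operatorname{tr}\Xi^4\le C\kappa j+3\kappa^2j$.

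Let $S_q(\Xi)$ be the supremum of $\operatorname{tr}Q\Xi$ over projectors of rank at most $q$. Hölder's inequality gives $\mathbb ES_j(\Xi)=\frac12\mathbb E\operatorname{tr}|\Xi|\ge c_2\kappa j$, with $c_2$ independent of $\vartheta$ and $\kappa$. For $q=c_2^2\kappa j/64$ we also have $\mathbb ES_q(\Xi)\le\sqrt{q\kappa j}=c_2\kappa j/8$.

Both quantities are suprema of centered independent sums, with terms bounded by one, variance at most $j$ and expected supremum at most $j$. Deviations of order $j$ therefore have probability at most $2e^{-cj}$ (Klein and Rio [7]; the Poisson case follows by binomial approximation). Outside these events, $S_j(\Xi)\ge c_2\kappa j/2$ and $S_q(\Xi)\le c_2\kappa j/4$.

For $\vartheta\le c_2/100$ this gives $S_j(Y)>c_2\kappa j/4\ge S_q(Y)$. Hence $Y$ has more than $q$ positive eigenvalues, and so does $Z_+-Z_-$. □

**Proposition 3.4** (Few eigenvalues overtake). *Let $n\le W$, $\varepsilon=\sqrt{n/W}$ and $\ell=\log W$. Let $A,E$ be independent blocks of sizes $W$ and $\tau\in[1,\sqrt W]$. For $C(\tau\varepsilon\ell^3+\ell)\le j\le n$,*

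$$\mathbb P\{\lambda_j(A+E)>\lambda_{\lceil cj\rceil}(A)\}\le CW^{-5}.$$

*Proof.* Put $w=\tau/\varepsilon\in[\tau,W]$. Let $B$ be a sub-block of $A$ of size $w$, and let $F$ be an independent block of size $w-\tau$. Set $A'=A+E+F-B$.

The sets $\Omega$ of Lemma 3.3, taken in $\mathbb R^n$, have VC dimension $O(n)$. Apply the relative VC inequality [3, Theorem 5.1] and Poisson concentration. With probability at least $1-W^{-5}$, the block $A$ has at most $2W$ points, and the number $\#\Omega$ of them in $\Omega$ satisfies

$$\#\Omega\le W\mu(\Omega)+C\sqrt{n\ell\,\#\Omega}\quad\text{for all }\Omega.$$

Given these points, $B$ has mean measure $\nu_-(\Omega)=(w/W)\#\Omega$, while $F$ has intensity $\nu_+=(w-\tau)\mu$. Multiply the last display by $(w-\tau)/W$, and use $(\tau/w)\nu_-(\Omega)\le\sqrt{2\tau^2\nu_-(\Omega)/w}$. This gives the inequality of Lemma 3.3 with

$$M=2W,\qquad\beta=C(w\varepsilon^2\ell+\tau^2/w)\le C\tau\varepsilon\ell.$$

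Condition also on $E$, and apply the lemma to $F-B$ on the top-$j$ eigenspace of $A+E$. With probability at least $1-CW^{-5}$ we get $\lambda_i(A')\ge\lambda_j(A+E)$, where $i=\lceil cj\rceil$.

Now $A'$ is a block of size $W$ with sub-block $E+F$, and $B$ is independent of both. Apply the same argument to $B-(E+F)$ on the top-$i$ eigenspace of $A'$. It gives $\lambda_{\lceil ci\rceil}(A)\ge\lambda_i(A')$ with the same probability bound. □

### 3.4 Sign randomization: rank one

For independent blocks $A,E$ of sizes $\theta,\tau$, define

$$\mathcal O=\{\lambda_{r+1}(A+E)>\lambda_r(A)\},\qquad o_r(\theta,\tau)=\mathbb P(\mathcal O).$$

When a sub-block is resampled, an eigenvalue is as likely to rise as to fall. This is the sign-randomization principle of [1, Theorem 3.2]. We show that frequent overtaking would make a rise more likely.

**Lemma 3.5** (Random signs in the plane). *Let $x_1,\dots,x_N\in\mathbb R^2$ satisfy $\sum x_ix_i^\top=I$, and let $Z=\sum\epsilon_ix_ix_i^\top$ with independent uniform signs. Then $\mathbb P\{\det Z\le-1/(36N)\}\ge c_0:=36^{-2}$.*

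*Proof.* By Cauchy–Binet, $T=\det Z=\sum_{i<j}\epsilon_i\epsilon_j\det(x_i,x_j)^2$, and the coefficients sum to one. So $\mathbb ET=0$ and $\|T\|_2\ge1/N$. Bonami's inequality $\|T\|_4\le3\|T\|_2$ [8, Ch. 9] and Hölder's inequality give $\mathbb ET_-\ge\|T\|_2/18$. Apply the Paley–Zygmund inequality to $T_-$. □

**Proposition 3.6** (Overtaking the largest eigenvalue). *For $\theta\ge n$ and $\tau\ge1$,*

$$o_1(\theta,\tau)\le C\tau\sqrt{n/\theta}\,\log(2\theta/n).$$

*Proof.* Put $\varepsilon=\sqrt{n/\theta}$ and $q_\tau=\mathbb P(\mathcal O\mid A)$. We first prove

$$\mathbb P\{q_\tau\ge1/2\}\le C\tau\varepsilon.\tag{6}$$

Let $w=K\tau^2$, with $K$ a large constant. We may assume $w\le\theta$, since (6) is trivial otherwise. Take a sub-block $B$ of $A$ of size $w$ and an independent block $F$ of size $w-\tau$. Let $v$ be a top unit eigenvector of $A$, and let $U$ be a top-two eigenspace of $A+E$. Then

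$$D:=\lambda_1(A+E+F-B)-\lambda_1(A)\ \ge\ Y:=v^\top(E+F-B)v.$$

On $\mathcal O$, the form $A+E-\lambda_1(A)I$ is positive definite on $U$. If also $\det(F-B)|_U\le0$, then $D>0$. Exchanging $B$ with $E+F$ shows that $D$ is symmetric. Hence

$$0=\mathbb E\operatorname{sgn}D\ge\mathbb E\operatorname{sgn}Y+\mathbb P\{\mathcal O,\ Y\le0,\ \det(F-B)|_U\le0\}.\tag{7}$$

Apply Lemma 2.3 with $\Theta$ consisting of $v$, a basis of $U$, $v^\top Ev$ and $\mathbf 1_{\mathcal O}$. At cost $C\tau\varepsilon$, we may take $(B,F)$ independent of $(A,E)$ on the right of (7). Then $\mathbb E\operatorname{sgn}Y=0$.

Condition on $A$. At total variation cost $C/\sqrt K$, replace $F-B$ by a difference $Z$ of two independent blocks of size $w$. The points of $Z$ carry independent uniform signs. Lemma 3.5, after a change of coordinates in $U$, and the symmetry $Z\mapsto-Z$ give

$$\mathbb P\{v^\top Zv\le0,\ \det Z|_U\le0\mid A,E\}\ge c_0/2.$$

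(If the projected points do not span $U$, the determinant is zero.) Moreover $\mathbb P\{v^\top Zv\le0<v^\top(E+Z)v\mid A\}\le C/\sqrt K$, by total variation between $Z$ and $E+Z$. For large $K$, the event in (7) therefore has conditional probability at least $c_0/8$ whenever $q_\tau\ge1/2$. This proves (6).

If $q_\tau\ge1/k$, then $k$ independent attempts give $q_{k\tau}\ge1/2$. So $\mathbb P\{q_\tau\ge1/k\}\le Ck\tau\varepsilon$. Summing over dyadic $k\le1/\varepsilon$ bounds $\mathbb Eq_\tau$ as claimed. □

### 3.5 Sign randomization: higher rank

For $r>1$, $\lambda_r$ is not convex, and the inequality $D\ge Y$ fails. The next lemma replaces it at the price of a small relative margin. The lemma after it shows that the excess probability survives such a margin.

**Lemma 3.7** (Linearization). *Let $Q$ be symmetric, $Z_\pm\succeq0$ and $0<\delta<1$. Suppose that $Q\succ(2/\delta)(Z_++Z_-)$ on a subspace $V$ of dimension $r-1$. Suppose also that a vector $u$ satisfies*

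$$u^\top Qu\ge0,\qquad Qu\perp V,\qquad(1-\delta)u^\top Z_+u>(1+\delta)u^\top Z_-u.$$

*Then $Q+Z_+-Z_-$ has at least $r$ positive eigenvalues.*

*Proof.* For $h\in V$, the value of this form at $tu+h$ is at least

$$t^2u^\top\big((1-\delta)Z_+-(1+\delta)Z_-\big)u+h^\top\big(Q-(2/\delta)(Z_++Z_-)\big)h.$$

This is positive unless $t=0$ and $h=0$. □

**Lemma 3.8** (Excess probability with a margin). *There are absolute constants $p_0,c>0$ and a fixed exchangeable law for $(p,p')\in\{p_0,1\}^2$ with the following property. Given $(p,p')$, let $B,F$ be independent blocks of sizes $pw,p'w$ for any regular law on $\mathbb R^2$. If $w$ exceeds an absolute constant and $\rho=1-w^{-2}$, then $\mathbb P\{\rho F\not\preceq B\}\ge1/2+c$.*

*Proof.* Call the pair *tied* if both $\rho F\preceq B$ and $\rho B\preceq F$ hold, and *crossed* if neither does. By symmetry it suffices to bound $G=\mathbb P(\text{crossed})-\mathbb P(\text{tied})$ below.

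Start from a block of size $2w$. With probability $1-o(1)$ it has between $2$ and $3w$ points, and we normalize it to equal $I$. Call a point *major* if $|x|^2>w^{-2}$. Let $\pi$ be the probability of fewer than $K$ major points.

For sizes $(w,w)$, split the points by uniform signs and put $Z=F-B$, so that $\|Z\|_{\rm op}\le1$. The inequality $\rho F\preceq B$ implies $Z\preceq w^{-2}I$. Lemma 3.5 therefore gives $\mathbb P(\text{crossed})\ge c_0-o(1)$. A tie forces $|\operatorname{tr}Z|\le2w^{-2}$. With at least $K$ major points this has probability at most $C/\sqrt K$ (Erdős [9]). Fixing $K$ large gives $G\ge c_0/2-\pi$.

For sizes $(w,p_0w)$ with $p_0\le1/2$, send each point to $B$ with probability $1/2$ and to $F$ with probability $p_0/2$, and otherwise discard it. The points that are not major contribute a matrix of norm at most $3/w$. If there are fewer than $K$ major points, two of them thus satisfy $\det(x_1,x_2)^2\ge K^{-2}$. With probability at least $4^{-K}p_0$, $x_1$ goes to $F$, $x_2$ goes to $B$, and the other major points are discarded. The pair is then crossed.

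A tie forces $\det F\ge\det(B+F)/5$. Given the points of $B+F$, the mean of $\det F$ is at most $p_0^2\det(B+F)$. Hence $G\ge4^{-K}p_0\pi-5p_0^2-o(1)$ for these sizes.

Give $(1,1)$ probability $\omega=4^{-K}p_0/2$, and split the rest equally between $(1,p_0)$ and $(p_0,1)$. The total coefficient of $\pi$ is nonnegative, so $G\ge\omega c_0/2-5p_0^2-o(1)$. Choose $p_0$ small. □

**Proposition 3.9** (Overtaking the $r$-th eigenvalue). *Let $\theta\ge n$ and $\eta=(n/\theta)^{22^{1-r}/5}$. Then $o_r(\theta,1/\eta)\le C\eta$.*

*Proof.* We use induction on $r$. Proposition 3.6 covers $r=1$. Let $r\ge2$, so that $n/\theta\le\eta^{110}$, and assume that $\eta$ is small. Put

$$w=\eta^{-6},\qquad\sigma=w^{-2}/10,\qquad\delta=\sigma\eta^2.$$

Split $A=A_0+G$, where $G$ has size $\eta^{-21}$, and draw $(p,p')$ as in Lemma 3.8. Let $B,B^\circ,H$ be disjoint sub-blocks of $A_0$ of sizes $pw,p'w,1/\eta$. Let $E,F$ be further independent blocks of sizes $1/\eta,p'w$. Each use of Lemma 2.3 below is conditional on $(p,p')$ and costs $O(\eta)$.

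To break ties, draw independent uniform variables $\alpha\in[\sigma,2\sigma]$ and $\xi\in[-\sigma\eta,\sigma\eta]$. Set $s=1-\alpha$, $s'=se^\xi$, $S=A-B-H$ and

$$\Lambda=\lambda_r(S+H+sB)=\lambda_r(A-\alpha B),\qquad\Lambda'=\lambda_r(S+E+s'F).$$

*Symmetry.* At total variation cost $O(\eta)$, replace $S$ by an independent block of size $\theta$. The laws of $(s,s')$ and $(s',s)$ also differ by $O(\eta)$. Hence

$$\mathbb P\{\Lambda'>\Lambda\}\le1/2+O(\eta).\tag{8}$$

*The upper eigenvalues.* Let $V$ be a top-$(r-1)$ eigenspace of $A_0$, and put $R=B+B^\circ+H+F$. Let $\mathcal G$ be the event that $\lambda_{r-1}(A_0)\ge\lambda_r(A)$ and $G\succ(3/\delta)R$ on $V$.

The first condition fails with probability $o_{r-1}(\theta-\eta^{-21},\eta^{-21})$. This is $O(\eta)$ by induction and monotonicity in $\tau$.

For the second, use Lemma 2.3 to make $R$ independent of $(A_0,G)$. Both $G$ and $R$ are then independent of $V$, and $G+R$ is invertible on $V$ outside probability $O(\eta)$. By exchangeability of their points, the trace of $(G+R)^{-1}R$, computed on $V$, has mean at most $4rw\eta^{21}=O(\delta\eta)$. The condition holds if this trace is below $\delta/4$. So $\mathbb P(\mathcal G^c)=O(\eta)$.

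On $\mathcal G$, both

$$Q=A-\alpha B-\Lambda I\qquad\text{and}\qquad Q^+=A+E-\lambda_r(A)I$$

dominate $G-B\succ(2/\delta)R$ on $V$. This verifies the first hypothesis of Lemma 3.7 in all three applications below.

*On $\mathcal O$.* Here $Q^+$ is positive definite on a subspace of dimension $r+1$. That subspace contains a plane $U$ with $Q^+U\perp V$, chosen as a function of $(A_0,G,E)$. We have

$$S+E+s'F-\Lambda I\succeq Q^++s'F-(B+H),\qquad\frac{(1-\delta)s'}{1+\delta}\ge1-w^{-2}.$$

By Lemma 3.7, on $\mathcal G$ we get $\Lambda'>\Lambda$ unless $(1-w^{-2})F\preceq B+H$ on $U$. Decouple $(B,H,F)$ from $(U,\mathbf 1_{\mathcal O})$, and replace $B+H$ by $B$ at total variation cost $O(\eta)$. Lemma 3.8 gives

$$\mathbb P\{\Lambda'>\Lambda,\ \mathcal O\}\ge(1/2+c)\,\mathbb P(\mathcal O)-O(\eta).\tag{9}$$

*Off $\mathcal O$.* Let $v$ be a unit vector in the kernel of $Q$. Write $Y_T=v^\top Tv$ and $y=e^{3\delta-\xi}Y_B$. Apply Lemma 3.7 to $Q$, with $Z_+=s'F$ and $Z_-=sB+H$. It shows that $\Lambda'>\Lambda$ on $\mathcal G\cap\{Y_F-2Y_H>y\}$. We claim that

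$$\mathbb P\{Y_F-2Y_H>y,\ \mathcal O^c\}\ge\mathbb P\{Y_{B^\circ}>y,\ \mathcal O^c\}-O(\eta).\tag{10}$$

Apply Lemma 2.3 to the block $A_0-B$, with $\Theta=(v,y,\mathbf 1_{\mathcal O})$. This makes $F$ and $H$ independent of $\Theta$. Split $F=F_1+F_2$, where $F_2$ has size $\eta^{-2}$. Exchangeability of points and Markov's inequality give $\mathbb P\{2Y_H>Y_{F_2}\}\le3\eta$. The law of $F_1$ is within $O(\eta)$ of that of $F$. A second use of Lemma 2.3 replaces the independent $F$ by the sub-block $B^\circ$, which proves (10). The same lemma gives $\mathbb P\{Y_{B^\circ}=0\}=O(\eta)$.

Put $\alpha^\circ=\alpha e^{\xi-6\delta}$. On $\mathcal G\cap\{0<Y_{B^\circ}\le y\}$, Lemma 3.7 applies to $Q$ with $Z_+=\alpha B$ and $Z_-=\alpha^\circ B^\circ$. It gives

$$\lambda_r(A-\alpha^\circ B^\circ)>\lambda_r(A-\alpha B).$$

Given $(A,E)$, the pair $(B,B^\circ)$ is exchangeable. The independent pair $(\alpha,\alpha^\circ)$ is exchangeable up to $O(\eta)$ in total variation. The displayed event thus has conditional probability at most $1/2+O(\eta)$. With (10), this yields

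$$\mathbb P\{\Lambda'>\Lambda,\ \mathcal O^c\}\ge\mathbb P(\mathcal O^c)/2-O(\eta).$$

Adding (9) and comparing with (8) gives $\mathbb P(\mathcal O)=O(\eta)$. □

### 3.6 Upper and lower bounds

Set $\gamma_1=1/2$, and $\gamma_r=22^{1-r}/5$ for $r\ge2$.

**Theorem 3.10** (Upper bound). *Under Assumption 2.1,*

$$\bar\Delta_W(\mu)\le C\,(n/W)^{\gamma_r}\log^4W.$$

*Proof.* The claim is trivial unless $n\le W/4$, and by Lemma 2.2 we may take $\mu$ regular. Keep $\varepsilon=\sqrt{n/W}$ and $\ell=\log W$. Choose a power of two $m\in(\sqrt W/4,\sqrt W/2]$. Independently of the data, let $a$ be uniform on the integers in $[W-m,W+\sqrt W]$, and put $b=a+m$.

Fix a dyadic subinterval of length $T$ by its position within $[a,b]$. The law of its left endpoint is at most a constant times the Poisson law of mean $W$. A Poisson variable of mean $2T$ is at least $T$ with probability at least $1/2$. So the probability that $j$ overtakes $i$ on this interval is at most a constant times the corresponding probability for blocks of sizes $W$ and $2T$.

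Put $j_T=C(T\varepsilon\ell^3+\ell)$. By Proposition 3.4 and a union bound, outside probability $O(W^{-3})$ no $j\ge j_T$ overtakes $\lceil cj\rceil$ on any dyadic interval of any length $T$. On that event,

$$J\le j_m+CL_a,\qquad N_I\le Cj_{|I|}\,\mathbf 1\{r+1\text{ overtakes }r\text{ on }I\}.$$

To check the growth condition of Lemma 3.1, use the eigenpairs of $A_b$ to define $h_s=\sum_{i\le r}\langle v_i,X_s\rangle^2/\lambda_i(b)$. These weights are exchangeable and sum to $r$. Hence $\sum_{s>a}h_s\le1/2$ outside probability $Cm/W$. In that case $A_a\succeq A_b/2$ on the top-$r$ eigenspace of $A_b$, which gives the condition.

The sum in Lemma 3.1 never exceeds $2rm$, so the exceptional events contribute $O(1)$ to its mean. Every $k\in[W-1,W+\sqrt W]$ lies in $[a,b)$ with probability at least $c$. Lemmas 3.1 and 3.2 now give

$$\frac1{\sqrt W}\sum_{W-1\le k\le W+\sqrt W}d_k\le C\,\frac{\ell+\sqrt n+j_m}m+C\sum_{\text{dyadic }T\le m}\frac{j_T\,o_r(W,2T)}T.\tag{11}$$

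The right side is at most $C\varepsilon\ell^4+C\ell^2\max_To_r(W,2T)/T$. For $r=1$, the maximum is at most $C\varepsilon\ell$ by Proposition 3.6. For $r\ge2$ it is at most $C\eta$, where $\eta=(n/W)^{\gamma_r}$: use Proposition 3.9 when $2T\le1/\eta$, and $o_r\le1$ otherwise. Lemma 2.2 completes the proof. □

If observations are missing independently and recorded as zero, the averaging over widths is unnecessary.

**Corollary 3.11** (A single width). *If $\mu\{0\}\in[1/4,3/4]$, the bound of Theorem 3.10 holds for $\Delta_W(\mu)$ itself.*

*Proof.* We may assume $n\le W/32$ and, as in Lemma 2.2, that the law of a nonzero observation is regular. Define $d_k$ for that law. The number $K$ of nonzero shared observations is binomial, and

$$\Delta_W(\mu)\le2\,\mathbb E[d_K;\,K\ge W/8]+Ce^{-cW}.$$

Partition $[W/8,W]$ into intervals of length of order $\sqrt W$, and apply (11) on each. By unimodality, the maxima of the binomial probabilities on these intervals sum to $O(W^{-1/2})$. □

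**Theorem 3.12** (Lower bound). *Let $n\ge r+2$. There is a symmetric, finitely supported law $\mu$ on the unit ball, with $\mu\{0\}\in[1/4,3/4]$, such that*

$$\Delta_k(\mu)\ge c\min\{1,\sqrt{n/W}\}\qquad\text{for every }k\in[W,W+\sqrt W].$$

*Proof.* Put $N=\min(n-r,W)$ and $M=\lfloor W/2\rfloor+1/2$. Choose orthonormal vectors $e_0,\dots,e_N,f_1,\dots,f_{r-1}$. For small $\varrho>0$, let $\delta_i=\varrho^i$ and define the *rare* points

$$x_i=\sqrt{1-\delta_i}\,e_i+\sqrt{\delta_i/M}\,e_0,\qquad1\le i\le N.$$

Give each probability $1/(W\sqrt N)$. Of the remaining mass, put $1/2$ on the *common* point $e_0/\sqrt M$ and $3/8$ on zero. Spread the last $1/8$ equally over the $f_i$, or put it on zero if $r=1$. Multiplying by a random sign makes the law symmetric.

Consider a window with $K$ common points, at least two copies of each $f_i$, and $R$ rare points with distinct indices $i_1<\dots<i_R$. Suppose that $l=M-K+1/2$ belongs to $\{1,\dots,R\}$. On the span of the $e_i$, the nonzero eigenvalues of $\sum X_sX_s^\top$ are those of the Gram matrix

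$$\operatorname{diag}(0,1-\delta_{i_1},\dots,1-\delta_{i_R})+hh^\top,\qquad h=M^{-1/2}\big(\sqrt K,\sqrt{\delta_{i_1}},\dots,\sqrt{\delta_{i_R}}\big)^\top.$$

All but the largest are below one. An eigenvalue $1+z$ with $z>0$ is characterized by

$$\frac K{1+z}+\sum_{q\le R}\frac{\delta_{i_q}}{z+\delta_{i_q}}=M.$$

At $z=y\delta_{i_l}$, the left side tends to $K+l-1+1/(1+y)$ as $\varrho\to0$. So there is a root, and it satisfies $z/\delta_{i_l}\to1$.

The squared coordinates of its eigenvector are proportional to $K/(1+z)^2$ and $\delta_{i_q}/(z+\delta_{i_q})^2$. The coordinate $q=l$ dominates. The top-$r$ projector is therefore defined and tends to $e_{i_l}e_{i_l}^\top+\sum_if_if_i^\top$. There are finitely many windows, so the convergence is uniform.

Now consider the $k-1$ shared observations. With probability at least $c$, their rare points are distinct and $\max(2,\sqrt N/2)\le R\le2\sqrt N$. For large $N$, this holds because $R$ concentrates near $\sqrt N$ and the expected number of repeated pairs is below $0.6$. For bounded $N$, there is a fixed positive probability of exactly $\lceil\sqrt N\rceil$ rare points, all distinct.

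Given the rare points, $K$ is binomial with parameters $k-1-R$ and $1/2$. Each value $l\in\{2,\dots,R\}$ puts $K$ within $O(\sqrt W)$ of its mean, so it has probability at least $c/\sqrt W$. The condition on the $f_i$ fails with exponentially small probability.

With probability at least $1/8$, the entering observation is common and the leaving one is zero. The two windows then select $e_{i_{l-1}}$ and $e_{i_l}$. For small $\varrho$, the squared increment thus exceeds one with probability at least $c\sqrt{N/W}$. □

## 4 Questions left open

**Question 4.1** (Higher rank). Does Theorem 3.10 hold with $\gamma_r=1/2$ for every fixed $r$? The exponent proved for $r\ge2$ locates the dimension threshold up to logarithms, but it does not match the rate in Theorem 3.12.

**Question 4.2** (Logarithms and individual widths). Can the factor $\log^4W$ be removed? What is $\sup_\mu\Delta_W(\mu)$ at a prescribed width? For unrestricted laws, our upper bound concerns only the average over nearby widths.

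## 5 Combined statement

**Theorem 5.1** (Worst-case adjacent-window increment). *Fix $r$, and let $n\ge r+2$ and $W\ge W_0(r)$. With the supremum over all laws on $\mathbb R^n$,*

$$c_r\min\Big\{1,\sqrt{\frac nW}\Big\}\le\sup_\mu\bar\Delta_W(\mu)\le C_r\Big(\frac nW\Big)^{\gamma_r}\log^4W,$$

*where $\gamma_1=1/2$ and $\gamma_r=22^{1-r}/5$ for $r\ge2$. In particular, the supremum tends to zero if $n=o\big(W/(\log W)^{4/\gamma_r}\big)$, and it stays bounded away from zero if $n/W$ does. The same bounds hold for the supremum of $\Delta_W(\mu)$ over laws with $\mu\{0\}\in[1/4,3/4]$.*

*Proof.* Combine Theorem 3.10, Corollary 3.11 and Theorem 3.12. □

**Remark 5.2** (Earlier work). The closest calibrations of movement between overlapping windows are [1] and Koman [10]. They treat Gaussian or elliptical data with a population eigengap. Koman also gives a Davis–Kahan band valid for any law, which is informative when the estimation error is small relative to that gap. Allez and Bouchaud [11] study eigenvector movement by perturbation theory.

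Wang [12], following Bordenave, Lugosi and Zhivotovskiy [13], finds the threshold for resampling entries in the proportional regime. That result needs no population gap, but it assumes independent standardized entries with light tails. Caponnetto and Rakhlin [14] prove stability of empirical risk minimizers without uniqueness, for a fixed Donsker class. We know of no earlier result that locates the dimension threshold uniformly over all laws.

## References

[1] *Adjacent-Window Fluctuations of Rolling-Covariance Spectral Projectors under a Static Gaussian Null*. Manuscript, June 27, 2026.

[2] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[3] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

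[4] M. Gebert. The asymptotics of an eigenfunction-correlation determinant for Dirac-δ perturbations. arXiv:1503.03654, 2015.

[5] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4(1):51–67, 1976.

[6] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212, 1978.

[7] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33(3):1060–1077, 2005.

[8] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[9] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.

[10] A. Koman. Error propagation in spectral functionals of shrinkage covariance estimators: perturbation bounds and calibrated inference. arXiv:2607.06373, 2026.

[11] R. Allez and J.-P. Bouchaud. Eigenvector dynamics: general theory and some applications. arXiv:1203.6228, 2012.

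[12] H. Wang. Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531, 2022.

[13] C. Bordenave, G. Lugosi and N. Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields*, 177:1103–1135, 2020.

[14] A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.*, 7:2565–2583, 2006.
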